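\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand*{\R}{{\mathbb R}}
\newcommand*{\e}{\varepsilon}
\newcommand*{\la}{\langle}
\newcommand*{\ra}{\rangle}

\title{A Descent Proof of the Optimal Rate for Tensor Methods\\ in Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor method of Gasnikov, Dvurechensky, Gorbunov, Vorontsova, Selikhanovych and Uribe minimizes a convex function with Lipschitz $p$-th derivative at the optimal rate $O(N^{-(3p+1)/2})$. We give a short self-contained proof of this theorem for the same algorithm and all $p\ge1$, with a smaller constant. Earlier proofs bound the weights $A_k$ of the method from below by an argument that involves many iterations at once. We instead divide $A_k$ by the usual energy $E_k$ and show that $(A_k/E_k)^{2/(3p+1)}$ increases by at least a fixed amount in every iteration. The rate then follows as it does for gradient descent.
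\end{abstract}

\section{Introduction}

Let $f$ be a convex function whose $p$-th derivative is Lipschitz with constant $M_p$, and suppose that the problem
\[
f(x)\to\min_{x\in\R^n}
\]
has a solution $x_*$ at distance $R$ from the starting point. The best order of error that a deterministic $p$-th order method can guarantee after $N$ steps is $M_pR^{p+1}N^{-(3p+1)/2}$. The lower bound is due to \citet{ass}. Methods with this rate were found by \citet{n83} for $p=1$ and by \citet{ms} for $p=2$. \citet{g} treated general $p$ by combining the scheme of Monteiro and Svaiter with the tensor step of \citet{n21}. Their Theorem~1 is the subject of this paper. Similar methods were obtained independently by \citet{jwz} and \citet{b}.

The analysis of these methods has two parts. The first is a short computation showing that a certain energy $E_k$ decreases. It bounds the error by $R^2/(2A_N)$, where the weight $A_N$ is determined by adaptively chosen regularization parameters $L_k$. The difficulty lies in the second part, a lower bound on $A_N$. \citet{g} bound $A_N$ in terms of $\sum_k L_k^{-1/2}$, eliminate the $L_k$ by solving an $N$-dimensional extremal problem, and arrive at the recurrence
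\begin{equation}\label{eq:old}
A_N\ge \mathrm{const}\cdot\Big(\sum_{k=1}^N A_k^{\frac{p-1}{3p+1}}\Big)^{\frac{3p+1}{p+1}}.
\end{equation}
They solve it by a separate induction, stated for $p\ge3$. \citet{b} derive \eqref{eq:old} from the reverse H\"older inequality and solve it by comparison with a differential equation. Recurrences of this form also appear in \citet{an} and \citet{c}.

Other arguments are known for modified algorithms, designed to avoid the search for $L_k$. \citet{kg} fix the weights in advance and bound the total length of an inner loop. \citet{abjs} and \citet{chen} divide the run into epochs in which $A_k$ doubles. The shortest argument we know, and the closest to ours, is that of \citet[Lemma~2.2]{d}. It concerns a damped method for $p\ge2$, with a threshold tuned to $N$ and to a known bound on $R$. The threshold separates the iterations that lower $E_k$ by a fixed amount from those that raise $A_k^{1/(p+1)}$ by a fixed amount, and the two kinds are counted.

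We use the same trade-off between the growth of $A_k$ and the decrease of $E_k$, but observe that the two need no separate accounting. The error is at most $E_k/A_k$, and both kinds of progress reduce this ratio. It therefore satisfies a one-step descent inequality. The proof needs no lower bound on $A_N$, no H\"older inequality or extremal problem, no recurrence like \eqref{eq:old}, and no classification of iterations.

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove Theorem~1 of \citet{g} by examining a single iteration. The energy inequality (Lemma~\ref{lem:energy}) is known, and we include its proof. The passage from it to the rate (Section~\ref{S:proof}) is, to our knowledge, new.
\item As a supplement, we show that the same algorithm reaches accuracy $\e$ within $\lceil4(M_pR^{p+1}/\e)^{2/(3p+1)}\rceil$ iterations for every $p$.
\end{itemize}

\noindent\textbf{Notations and generalities.}
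Throughout, $p\ge1$ is an integer, $m=\frac{3p+1}{2}$, $f^*=f(x_*)$, and $0^0=1$. We write $\|\cdot\|$ for the Euclidean norm and the induced norm of multilinear forms. The smoothness assumption is $\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|$ for all $x,y\in\R^n$, with $M_p>0$. Let $\Omega_x$ be the Taylor polynomial of $f$ of order $p$ at $x$. Taylor's formula for $\nabla f$ gives
\begin{equation}\label{eq:taylor}
\|\nabla f(y)-\nabla\Omega_x(y)\|\le\frac{M_p}{p!}\|y-x\|^p.
\end{equation}
We also use the fact that a convex power lies above its tangents:
\begin{equation}\label{eq:tangent}
r\beta^{r-1}(\alpha-\beta)\le\alpha^r-\beta^r\qquad(\alpha,\beta\ge0,\ r\ge1).
\end{equation}

\section{Optimal Tensor Method}

Algorithm~\ref{alg} is the method of \citet{g}, with the tensor step written out as in their Section~2.3.

\begin{theorem}\label{th:main}
For any run of Algorithm~\ref{alg} with $N\ge1$ iterations, and with $R=\|y^0-x_*\|$,
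\[
f(y^N)-f^*\le\frac{c_pM_pR^{p+1}}{N^{\frac{3p+1}{2}}},\qquad
c_p=\frac{4}{p!}\Big(\frac43\Big)^{\frac{p-1}{2}}\Big(\frac{3p+1}{2}\Big)^{\frac{3p+1}{2}}.
\]
\end{theorem}

The original statement has $c=2^{(3(p+1)^2+4)/4}(p+1)/p!$ in place of $c_p$. Theorem~\ref{th:main} implies it, since $c_p<c$ for every $p\ge1$. This arithmetic is checked in Appendix~\ref{app}.

\begin{algorithm}[H]
\caption{Optimal tensor method \citep{g}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE starting point $u^0=y^0$, number of iterations $N$, $A_0=0$
\FOR{$k=0,\dots,N-1$}
\STATE Find $L_k>0$ for which
\begin{equation}\label{eq:cond}
\frac12\le\frac{2(p+1)M_p}{p!\,L_k}\|y^{k+1}-x^k\|^{p-1}\le1,
\end{equation}
where $a_{k+1}>0$, $A_{k+1}$, $x^k$ and $y^{k+1}$ are defined by
\begin{gather}
A_{k+1}=A_k+a_{k+1}=L_ka_{k+1}^2,\qquad A_{k+1}x^k=A_ky^k+a_{k+1}u^k,\label{eq:weights}\\
y^{k+1}\in\mathop{\rm Argmin}_{y\in\R^n}\Big\{\Omega_{x^k}(y)+\frac{pM_p}{(p+1)!}\|y-x^k\|^{p+1}+\frac{L_k}{2}\|y-x^k\|^2\Big\}.\label{eq:step}
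\end{gather}
\STATE $u^{k+1}=u^k-a_{k+1}\nabla f(y^{k+1})$
\ENDFOR
\RETURN $y^N$
\end{algorithmic}
\end{algorithm}

\subsection{The energy inequality}

Define the energy
\[
E_k=A_k\big(f(y^k)-f^*\big)+\tfrac12\|u^k-x_*\|^2.
\]
When the iteration $k$ is fixed, we abbreviate
\[
a=a_{k+1},\quad L=L_k,\quad g=\nabla f(y^{k+1}),\quad h=y^{k+1}-x^k,\quad
\tau=\frac{a}{A_{k+1}}=1-\frac{A_k}{A_{k+1}}.
\]
By \eqref{eq:weights}, $aL=1/\tau$ and $L\tau^2=1/A_{k+1}$. The next lemma is due to \citet{ms}. Direct computations like the one below can be found in \citet{ast}, \citet{kg} and \citet{d}.

\begin{lemma}\label{lem:energy}
Every iteration satisfies $E_k-E_{k+1}\ge\frac{3}{8}\|h\|^2/\tau^2$. In particular, $E_k\le E_0=R^2/2$.
\end{lemma}

\begin{proof}
The optimality condition for \eqref{eq:step} is $\nabla\Omega_{x^k}(y^{k+1})+Lh=-\frac{pM_p}{p!}\|h\|^{p-1}h$. Together with \eqref{eq:taylor} and the upper bound in \eqref{eq:cond}, it gives
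\[
\|g+Lh\|\le\frac{(p+1)M_p}{p!}\|h\|^p\le\frac12\|Lh\|.
\]
Expanding $\|u^{k+1}-x_*\|^2$, then using the convexity of $f$ and \eqref{eq:weights}, we get
\begin{align}
E_{k+1}-E_k
&=A_k\big(f(y^{k+1})-f(y^k)\big)+a\big(f(y^{k+1})-f^*\big)-a\la g,u^k-x_*\ra+\tfrac{a^2}{2}\|g\|^2\notag\\
&\le\la g,A_{k+1}y^{k+1}-A_ky^k-au^k\ra+\tfrac{a^2}{2}\|g\|^2\notag\\
&=a^2\la g,Lh\ra+\tfrac{a^2}{2}\|g\|^2
=\tfrac{a^2}{2}\big(\|g+Lh\|^2-\|Lh\|^2\big).\label{eq:energy}
\end{align}
The last expression is at most $-\frac38a^2L^2\|h\|^2=-\frac38\|h\|^2/\tau^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{S:proof}

If $E_N=0$, then $f(y^N)=f^*$. Otherwise $E_k>0$ for all $k\le N$, and we put
\[
s_k=\Big(\frac{A_k}{E_k}\Big)^{1/m},\qquad K=\frac4{p!}\Big(\frac43\Big)^{\frac{p-1}{2}}M_pR^{p+1}.
\]
We claim that every iteration satisfies
\begin{equation}\label{eq:claim}
m(s_{k+1}-s_k)\ge K^{-1/m}.
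\end{equation}
Since $s_0=0$, the claim gives $f(y^N)-f^*\le s_N^{-m}\le K(m/N)^m$, which is the theorem.

Fix $k$. Let $\rho$ be the relative decrease of the energy, and $\eta$ that of the error bound $E_k/A_k$:
\[
\rho=1-\frac{E_{k+1}}{E_k},\qquad
\eta=1-\Big(\frac{s_k}{s_{k+1}}\Big)^m=1-(1-\tau)(1-\rho).
\]
Lemma~\ref{lem:energy} gives $\rho\ge0$ and $\|h\|^2\le\frac83\tau^2\rho E_k\le\frac43\tau^2\rho R^2$. Hence, by the lower bound in \eqref{eq:cond},
\begin{align*}
s_{k+1}^{-m}=E_{k+1}\tau^2L
&\le(1-\rho)\frac{R^2}{2}\,\tau^2\,\frac{4(p+1)M_p}{p!}\|h\|^{p-1}\\
&\le K\,\frac{p+1}{2}\,(1-\rho)\,\tau^{p+1}\rho^{\frac{p-1}{2}}.
\end{align*}
Now $\tau\le\eta$ and $(1-\rho)\tau=\eta-\rho$. So \eqref{eq:tangent} with $r=\frac{p+1}{2}$ yields
\begin{equation}\label{eq:descent}
s_{k+1}^{-m}\le K\eta^p\cdot\frac{p+1}{2}\rho^{\frac{p-1}{2}}(\eta-\rho)\le K\eta^p\eta^{\frac{p+1}{2}}=K\eta^m.
\end{equation}
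Finally, \eqref{eq:tangent} with $r=m$ and $\beta=1$ gives $\eta\le m(1-s_k/s_{k+1})$. Therefore
\[
K^{-1/m}\le s_{k+1}\eta\le m(s_{k+1}-s_k),
\]
which is \eqref{eq:claim}.\qed

\medskip
In words, the new error bound is at most a constant times $\tau^{p+1}\rho^{(p-1)/2}$, and its relative decrease $\eta$ is at least $\max\{\tau,\rho\}$. This accounts for the exponent $m=(p+1)+\frac{p-1}{2}$. The tangent inequality in \eqref{eq:descent} only saves a factor $\frac{p+1}{2}$ in the constant. The closing step, in which a negative power of the error is shown to grow linearly, is the textbook one for gradient descent \citep[Section~2.1.5]{n04}.

\subsection{Implementation details}\label{S:impl}

Like the original theorem, Theorem~\ref{th:main} counts iterations and applies to any parameters that satisfy \eqref{eq:cond}. The cost of searching for such parameters is a separate question, studied by \citet{jwz} and \citet{b}. The equality $u^0=y^0$ is implicit in the original statement, because $A_0=0$ makes the later iterates independent of $y^0$.

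\citet{g} also describe $y^{k+1}$ as the regularized Taylor step for the function $f+\frac{L_k}{2}\|\cdot-x^k\|^2$. For $p\ge2$ this is exactly \eqref{eq:step}. For $p=1$ the Taylor polynomial loses the quadratic term, and this description gives $h=-\nabla f(x^k)/M_1$ instead. Theorem~\ref{th:main} holds for that step too. When $p=1$, Section~\ref{S:proof} needs only $E_{k+1}\le E_k$ from Lemma~\ref{lem:energy}, since $\|h\|$ enters with exponent zero. A convex function with $M_1$-Lipschitz gradient satisfies
\[
\|\nabla f(y)-\nabla f(x)\|^2\le M_1\la\nabla f(y)-\nabla f(x),y-x\ra
\]
\citep[Theorem~2.1.5]{n04}. For $x=x^k$ and $y=y^{k+1}$ this reads $M_1\la g,h\ra\le-\|g\|^2$. As $L\ge4M_1$ by \eqref{eq:cond}, the expression \eqref{eq:energy} is nonpositive, as required.

\section{Extension to a Complexity Constant Independent of $p$}

The constant can be lowered further by following $A_k^{1/(p+1)}$ and $E_k$ separately, as \citet{d} does for the damped method. For Algorithm~\ref{alg}, multiplying the one-step inequalities takes the place of the threshold and the count. Nothing in the previous section depends on this.

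\begin{theorem}\label{th:abs}
In the setting of Theorem~\ref{th:main}, $f(y^N)-f^*\le M_pR^{p+1}(4/N)^{\frac{3p+1}{2}}$.
\end{theorem}

\begin{proof}
Put $t_k=A_k^{1/(p+1)}$ and $H=4(p+1)M_p/p!$. By \eqref{eq:tangent}, $t_{k+1}\tau\le(p+1)(t_{k+1}-t_k)$. By \eqref{eq:cond}, $L\le H\|h\|^{p-1}$. With Lemma~\ref{lem:energy}, these give
\[
1=A_{k+1}\tau^2L\le H(p+1)^{p+1}(t_{k+1}-t_k)^{p+1}\Big(\frac83(E_k-E_{k+1})\Big)^{\frac{p-1}{2}}.
\]
Take the geometric mean over $k=0,\dots,N-1$. The geometric means of the two sequences of increments are at most their arithmetic means, hence at most $t_N/N$ and $R^2/(2N)$. Thus $1\le H(p+1)^{p+1}(4R^2/3)^{(p-1)/2}A_NN^{-m}$, and
\[
f(y^N)-f^*\le\frac{R^2}{2A_N}\le\frac{b_pM_pR^{p+1}}{N^m},\qquad
b_p=\frac{2(p+1)^{p+2}}{p!}\Big(\frac43\Big)^{\frac{p-1}{2}}.
\]
Here $b_1=16$ and $b_{p+1}/b_p=\frac{2}{\sqrt3}\big(1+\frac1{p+1}\big)^{p+3}\le\frac{2}{\sqrt3}\cdot\frac{9e}{4}<8$. So $b_p\le2\cdot8^p=4^m$.
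\end{proof}

The restart analysis for uniformly convex functions in \citet[Section~3]{g} uses only the statement of their Theorem~1. Its convergence theorem therefore holds with $c_p$ or $2^{3p+1}$ in place of $c$, both in the restart schedule and in the bound.

\begin{thebibliography}{99}

\bibitem[Adil et~al.(2026)]{abjs}
D.~Adil, B.~Bullins, A.~Jambulapati, and A.~Sidford. Convex optimization with $p$-norm oracles. In \emph{ALT}, 2026.

\bibitem[Ahookhosh and Nesterov(2021)]{an}
M.~Ahookhosh and Yu.~Nesterov. High-order methods beyond the classical complexity bounds, II: inexact high-order proximal-point methods with segment search. arXiv:2109.12303, 2021.

\bibitem[Arjevani et~al.(2019)]{ass}
Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178:327--360, 2019.

\bibitem[Bubeck et~al.(2019)]{b}
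S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Near-optimal method for highly smooth convex optimization. In \emph{COLT}, pages 492--507, 2019. arXiv:1812.08026.

\bibitem[Carmon et~al.(2022)]{c}
Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. In \emph{NeurIPS}, 2022. arXiv:2205.15371.

\bibitem[Chen et~al.(2026)]{chen}
L.~Chen, C.~Liu, L.~Luo, J.~C.~S. Lui, and J.~Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

\bibitem[d'Aspremont et~al.(2021)]{ast}
A.~d'Aspremont, D.~Scieur, and A.~Taylor. Acceleration methods. arXiv:2101.09545, 2021.

\bibitem[Dorn(2026)]{d}
Y.~Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

\bibitem[Gasnikov et~al.(2019)]{g}
A.~Gasnikov, P.~Dvurechensky, E.~Gorbunov, E.~Vorontsova, D.~Selikhanovych, and C.~A. Uribe. Optimal tensor methods in smooth convex and uniformly convex optimization. In \emph{COLT}, pages 1374--1391, 2019. arXiv:1809.00382.

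\bibitem[Jiang et~al.(2019)]{jwz}
B.~Jiang, H.~Wang, and S.~Zhang. An optimal high-order tensor method for convex optimization. In \emph{COLT}, pages 1799--1801, 2019. arXiv:1812.06557.

\bibitem[Kovalev and Gasnikov(2022)]{kg}
D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. arXiv:2205.09647, 2022.

\bibitem[Monteiro and Svaiter(2013)]{ms}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23(2):1092--1125, 2013.

\bibitem[Nesterov(1983)]{n83}
Yu.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Nesterov(2004)]{n04}
Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

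\bibitem[Nesterov(2021)]{n21}
Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Mathematical Programming}, 186:157--183, 2021. Preprint 2018.

\end{thebibliography}

\appendix
\section{Comparison of the constants}\label{app}

We check that $c_p<c=2^{(3(p+1)^2+4)/4}(p+1)/p!$. For $p\le3$ the values, rounded to integers, are
\[
\begin{array}{c|ccc}
p&1&2&3\\\hline
c_p&16&185&2778\\
c&32&323&5461
\end{array}
\]
When $p$ increases by one, $p!\,c$ is multiplied by more than $(2^{p+3/2})^{3/2}$, while $p!\,c_p$ is multiplied by
\[
\frac{2}{\sqrt3}\Big(1+\frac{3}{2m}\Big)^m\Big(m+\frac32\Big)^{3/2}
\le\frac{2e^{3/2}}{\sqrt3}\Big(m+\frac32\Big)^{3/2}
<\Big(\frac{9p+12}{2}\Big)^{3/2},
\]
because $4e^3<81$. Since $(9p+12)/2<2^{p+3/2}$ for $p\ge3$, the inequality $c_p<c$ holds for all $p$.

\end{document}
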